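# Which Smoothing Paths Can Be Followed in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the plus function by a smooth approximation $p(\alpha x)/\alpha$ turns a complementarity problem, or a system of inequalities, into a path of approximate solutions. Among the functions $p$ generated by positive, continuous, even, unimodal densities with a finite first moment, we determine those whose paths can be followed by polynomially many line segments within a wide componentwise neighborhood. For strictly feasible monotone linear complementarity problems this is possible if and only if $t\,p(-t)$ lies between two powers of $\log t$ for large $t$. In that case full Newton steps, started on the path, suffice. The integral of the sigmoid fails the test: its path requires $2^{k-2}$ segments on a problem of order $3k+1$ with $O(k)$-bit entries. For linear inequalities with the $l_1$ error function we obtain a second criterion, and no $p$ satisfies both. The lower bound extends to all separable monotone interior homotopies for linear programming. Such a homotopy can be followed in polynomially many steps only if its complementarity curve agrees with that of the logarithmic barrier up to polylogarithmic factors.

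**Key Words:** Smoothing, linear complementarity, linear inequalities, path following, complexity.

## 1 Introduction

Chen and Mangasarian [5] approximated the plus function $(t)_+=\max\{t,0\}$ by $\log(1+e^t)$, the integral of the sigmoid. In [6] they allowed any twice integrated density. Throughout this paper $d$ is a positive, continuous, even probability density that is nonincreasing on $[0,\infty)$ and has a finite first moment. We put

$$p(t)=\int_{-\infty}^{\infty}(t-s)_+\,d(s)\,ds,\qquad p(x,\alpha)=\frac{p(\alpha x)}{\alpha},\qquad \mu=p(0),\qquad F(t)=p'(-t).$$

The method of [5] replaces the inequalities $Ax\le b$ by

$$\min_{x\in R^n}\ \mathbf 1^Tp(Ax-b,\alpha), \tag{1}$$

and the linear complementarity problem (LCP) $0\le x\perp Mx+q\ge0$ by

$$x=p(x-Mx-q,\alpha). \tag{2}$$

In either case the solutions $x(\alpha)$ form a path. Smoothing was proposed as an alternative to pivoting, so a basic question is whether this path avoids the exponential behavior of pivoting paths. We answer that question for every $p$ in the class above. The following properties will be used.

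**Lemma 1.1** ***Properties of p***

1. *$p''=d$, $0<p'<1$, $p(t)-p(-t)=t$ and $p'(t)+F(t)=1$.*
2. *$t_+<p(t)\le t_++\mu$ and $p(-t)=\int_t^\infty F$.*
3. *For $t>0$: $tF(t)\le\mu$, $tF(t)\le2p(-t/2)$ and $t\,d(t)\le2F(t/2)$.*
4. *For $0<t<t'$: $F(t)\ge(p(-t)-p(-t'))/t'$.*
5. *$8d(0)\mu\ge1$.*

**Proof** Items 1 and 2 follow from the definition and the symmetry of $d$. Items 3 and 4 follow by integrating the nonincreasing functions $F$ and $d$. For item 5, integrate $F(t)\ge(\frac12-d(0)t)_+$ over $t\ge0$. □

The *slacks* of a system of inequalities are its residuals. The slacks of an LCP are the components of $x$ and of $Mx+q$.

**Definition 1.1** *Let $K\ge1$ and $\tau\ge0$. A point $x$ is $(K,\tau)$-close to $x^*$ if each slack at $x$ lies within $\tau$ of the interval with end points $s^*/K$ and $Ks^*$, where $s^*$ is the same slack at $x^*$.*

*A polygonal curve $K$-follows the path on $[1,\bar\alpha]$ if each of its points is $(K,K\mu/\alpha)$-close to $x(\alpha)$ for some $\alpha\in[1,\bar\alpha]$, with $\alpha=1$ for the first point and $\alpha=\bar\alpha$ for the last.*

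*The function $p$ is polynomial for a class of problems if there is a polynomial $P$ with the following property. For each rational problem of encoding length $L$ and each $\bar\alpha>1$, such a curve exists with $K$ and the number of segments both at most $P(L+\log\bar\alpha)$.*

Starting at $\alpha=1$ is only a normalization, since $b$ or $q$ can be rescaled. The curve may use any directions and may leave the feasible set. The additive tolerance means that very small slacks need not be tracked. The points close to a given $x(\alpha)$ form a convex set, so the definition covers every method whose steps begin and end close to a common point of the path.

The polynomial bounds that we know for smoothing methods use the Chen–Harker–Kanzow–Smale (CHKS) function $(t+\sqrt{t^2+4})/2$, for which (2) describes the central path. Xu and Burke [14] gave an interior method based on it. Burke and Xu [4] gave noninterior bounds that depend on condition numbers. Dai, Diao, Liu and Zhang [7] recently obtained the short-step interior point bound for a CHKS smoothing Newton method in symmetric cone programming.

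Counting segments in a neighborhood of a path is the approach taken in [1, 2] for central paths, where exponential counts require exponentially long data. Piecewise linear parametric and regularization paths can have exponentially many pieces [9, 11]. Our construction uses a chain of reflections, a familiar device (see [3]). It also uses the observation of Deza, Nematollahi and Terlaky [8] that unequal weights bend a central path. They create the weights with exponentially many redundant constraints. The new point here is that a complementarity curve far from a hyperbola supplies the weights itself, once the rows are suitably scaled. Our Newton analysis adapts arguments of [10, 12].

Section 2 proves the lower bound for general separable homotopies. Section 3 shows that $p$ is polynomial for (1), over systems with a unique minimizer, if and only if $tF(t)\ge(\log t)^{-C}$ for some $C$ and all large $t$. Section 4 shows that $p$ is polynomial for strictly feasible monotone LCPs if and only if

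$$(\log t)^{-C}\le t\,p(-t)\le(\log t)^C\quad\text{for some } C \text{ and all large } t. \tag{3}$$

It also shows that, without a bound on the length of the data, the worst-case number of steps per doubling of $\alpha$ is either $O(\sqrt n)$ or exponential in $n$. Section 5 gives examples and states the limits of the model.

Scalar functions, products and quotients act on vectors componentwise. The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is a vector of ones. A power of two may have a negative exponent. We write $f\asymp g$ if $f/g$ lies between two positive constants. Implied constants depend only on the smoothing function or homotopy. We use the fact that a solvable rational system of weak and strict linear inequalities has a rational solution of polynomial encoding length [13, Chapter 10].

## 2 Linear Programs

A *separable homotopy* is a family of functions $\psi_\alpha:(0,\infty)\to(0,\infty)$, $\alpha\ge1$, such that $\psi_\alpha(s)$ is nonincreasing in both $s$ and $\alpha$. For the program $\min\{c^Tu\mid Gu\ge a\}$, call $u$ an *$\alpha$-point* if

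$$Gu-a>0,\qquad G^T\psi_\alpha(Gu-a)=\nu c\quad\text{for some }\nu\in[\tfrac12,1].$$

The *path points* are those with $\nu=1$. The other values of $\nu$ are needed in Section 3. For example, a convex barrier $\phi$ with $\phi'<0$ gives $\psi_\alpha=-\phi'/\alpha$, and the logarithmic barrier gives $s\psi_\alpha(s)=1/\alpha$.

For $k\ge2$, consider the program in $u_0,\dots,u_k$

$$
\begin{array}{ll}
\text{minimize}& c^Tu=2u_0+\sum_{i=1}^k2^{-i}u_i\\[2pt]
\text{subject to}& s_0=u_0\ge0,\\
& s_i^0=u_i\ge0,\quad s_i^\pm=u_i\mp(u_{i-1}-2^{-i})\ge0,\qquad i=1,\dots,k.
\end{array} \tag{4}
$$

Since $s_i^0$ is the mean of $s_i^+$ and $s_i^-$, the least of the three slacks with index $i$ is

$$m_i(u)=\min\{s_i^+,s_i^-\}=u_i-|u_{i-1}-2^{-i}|.$$

Denote the multipliers by $\lambda_0,\lambda_i^0,\lambda_i^\pm$. The primal and the dual are strictly feasible, as shown by

$$u_i=i+1,\qquad \lambda_0=2,\qquad \lambda_i^0=\lambda_i^\pm=2^{-i}/3. \tag{5}$$

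**Lemma 2.1** *Every dual feasible $\lambda\ge0$ satisfies $1<\lambda_0<3$ and $2^{-k}\le\lambda_i^0+\lambda_i^++\lambda_i^-<1$ for $i=1,\dots,k$.*

**Proof** Call the sum $\Sigma_i$. The dual equations are $\Sigma_k=2^{-k}$,

$$\Sigma_i=2^{-i}+\lambda_{i+1}^+-\lambda_{i+1}^-\quad(1\le i<k),\qquad \lambda_0=2+\lambda_1^+-\lambda_1^-.$$

Thus $|\Sigma_i-2^{-i}|\le\Sigma_{i+1}$. Downward induction gives $2^{-k}\le\Sigma_i\le2^{1-i}-2^{-k}$. Finally $|\lambda_0-2|\le\Sigma_1<1$. □

**Lemma 2.2** *Let a polygonal curve satisfy $|m_i(u)|\le2^{-k}/(4k)$ for all $i$ at each of its points. If it joins a point with $u_0\ge1$ to a point with $u_0\le\frac12+2^{-k}$, then it has at least $2^{k-2}$ segments.*

**Proof** Put $Z_0(z)=z$ and $Z_i(z)=|Z_{i-1}(z)-2^{-i}|$. By induction, $Z_i$ is affine between consecutive points $j2^{-i}$ of $[0,1]$. At those points it equals $2^{-i}$ for even $j$ and $0$ for odd $j$. The absolute value is 1-Lipschitz, so on the curve

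$$|u_k-Z_k(u_0)|\le\sum_i|m_i(u)|\le2^{-k}/4.$$

Along the curve, $u_0$ takes each of the $2^{k-1}$ values $j2^{-k}$ with $2^{k-1}<j\le2^k$. If one segment took three of them, it would take three consecutive ones, and $u_k$ would be an affine function of $u_0$ on it. But $u_k$ at the middle value differs from its mean at the outer two by at least $2^{-k}/2$. Hence each segment takes at most two of the values. □

We now scale the rows so that row $0$ works where the product $s\psi_1(s)$ is large, and all other rows work where it is small.

**Theorem 2.1** ***Lower bound*** *Let $k\ge2$. Let $v,w,V,W$ and $K\ge1$ be powers of two such that*

$$\psi_1(v)\le w,\qquad\psi_1(V)\ge W,\qquad VW\ge2^{10}k4^kK^2\,vw. \tag{6}$$

*Let $\varepsilon$ be the largest power of two not exceeding $2^{-k}/(8kK)$. In (4), multiply row $0$ by $\rho_0$, the other rows by $\rho$, and the objective by $\gamma$, where*

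$$\rho_0=\frac V{2K},\qquad\rho=\frac v\varepsilon,\qquad\gamma=\frac{VW}{8K}.$$

*Suppose that every point of a polygonal curve is $(K,Kv)$-close to an $\alpha$-point of the scaled program, for some $\alpha\ge1$. Suppose that the first point is this close to a $1$-point, and the last to an $\alpha$-point with $u_0\le\frac12$. Then the curve has at least $2^{k-2}$ segments.*

**Proof** We keep the letter $s$ for the unscaled slacks. Since $\varepsilon>2^{-k}/(16kK)$, we have

$$\gamma/\rho_0=W/4,\qquad\gamma/\rho\ge2^{k+3}w.$$

If row $j$ has scale $\rho_j$, then at an $\alpha$-point the numbers

$$\lambda_j=\rho_j\psi_\alpha(\rho_js_j)/(\nu\gamma) \tag{7}$$

are dual feasible for (4). By Lemma 2.1, for each $i\ge1$ one of the three rows with index $i$ has $\lambda_j>2^{-k-2}$. For that row $\psi_\alpha(\rho s_j)>w\ge\psi_\alpha(v)$, so $s_j<\varepsilon$. Hence $0<m_i<\varepsilon$ at every $\alpha$-point.

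On these rows the tolerance $Kv$ equals $K\varepsilon$ in unscaled units. Every point of the curve therefore satisfies

$$-K\varepsilon\le m_i\le2K\varepsilon\le2^{-k}/(4k).$$

It remains to locate the two ends, using $s_1^--s_1^+=2u_0-1$.

At a $1$-point, $\psi_1(\rho_0u_0)=\nu W\lambda_0/4<W\le\psi_1(V)$. Hence $u_0>2K$ and $s_1^->3K$. The first point of the curve then has $s_1^-\ge3-K\varepsilon$ and $s_1^+=m_1\le2K\varepsilon$. So it has $u_0>1$.

At an $\alpha$-point with $u_0\le\frac12$ we have $s_1^-=m_1<\varepsilon$. The last point of the curve then has $s_1^-\le2K\varepsilon$ and $s_1^+\ge-K\varepsilon$. So it has $u_0\le\frac12+2^{-k}$, and Lemma 2.2 applies. □

The next lemma supplies the numbers in (6).

**Lemma 2.3** *Fix a power of two $s_*$. There is a constant $c_*>0$ with the following property. Let $s=2^{\pm\ell}$ with $\ell$ a positive integer, let $1\le\omega\le2^\ell$, and suppose that $s\psi_1(s)\notin[1/\omega,\omega]$. Then there are powers of two $v,w,V,W$ with exponents $O(\ell)$ such that*

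$$\psi_1(v)\le w,\qquad\psi_1(V)\ge W,\qquad VW\ge c_*\omega\,vw.$$

*Here $(v,V)=(s,s_*)$ if $s\psi_1(s)<1/\omega$, and $(v,V)=(s_*,s)$ otherwise. If $s>1$, then also $\psi_1(V)<2W$.*

**Proof** All rounding is to powers of two. In the first case, round $1/(\omega s)$ up to get $w$, and round $\psi_1(s_*)$ down to get $W$. In the second case, round $\psi_1(s_*)$ up to get $w$. To get $W$, round down $\psi_1(s)$ if $s>1$, and $\omega/s$ if $s<1$. □

For large $\omega$, condition (6) then holds with

$$k=\lfloor\tfrac15\log_2\omega\rfloor\quad\text{and any power of two } K \text{ with }1\le K\le2^k. \tag{8}$$

The scaled program has $O(k)$ nonzero entries, each of $O(\ell)$ bits. Its encoding length is $O(\ell^2)$, and the bound of Theorem 2.1 is at least $\omega^{1/5}/8$.

**Theorem 2.2** ***Necessity of the logarithm*** *Suppose that a separable homotopy has the following property for some polynomial $P$. For every rational program of encoding length $L$, with strictly feasible primal and dual and positive optimal value, there is a polygonal curve with at most $P(L)$ segments that stays $(P(L),0)$-close to path points. It begins this close to a path point with $\alpha=1$, and ends this close to one whose objective value is at most three times the optimum. Then for some $C$,*

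$$|\log s|^{-C}\le s\,\psi_1(s)\le|\log s|^{C}\quad\text{whenever }|\log s|\text{ is large}.$$

**Proof** Suppose not. Since $\psi_1$ is monotone, for each $C$ the hypothesis of Lemma 2.3 holds with $\omega=\ell^C$ for arbitrarily large $\ell$. Use (8) with $K=2^k$. If $C$ is large enough, both $K$ and $2^{k-2}$ exceed $P(L)$ for large $\ell$.

The optimal value of (4) is positive because $u_0+u_1\ge\frac12$. It is less than $\frac13$ because $u_0=0$, $u_i=2^{-i}$ is feasible. So a feasible point with at most three times the optimal value has $u_0\le\frac12$. This contradicts Theorem 2.1. □

In particular, no power barrier $\phi(s)=s^{-r}$, $r>0$, has this property.

## 3 Linear Inequalities

Let $A\in R^{m\times n}$ be such that $Ax\le0$ only for $x=0$. This is the uniqueness condition of [5, Theorem 2.2], and it allows $Ax\le b$ to be inconsistent. The objective in (1) is then coercive and has a positive definite Hessian. So $x(\alpha)$ exists, is unique and depends continuously on $\alpha$.

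**Theorem 3.1** ***Classification for inequalities*** *The function $p$ is polynomial for these systems if and only if*

$$tF(t)\ge(\log t)^{-C}\quad\text{for some } C\text{ and all large }t. \tag{9}$$

**Proof** ($\Longrightarrow$) Suppose that (9) fails. Take $\psi_\alpha(s)=F(\alpha s)$ and $s_*=1$. For every $C$, the first case of Lemma 2.3 applies with $\omega=\ell^C$ and arbitrarily large $s=2^\ell$. Thus $v\ge\max\{1,\mu\}$, $V=1$, and $W<\frac12$ is a constant. Choose $k$ by (8) and put $K=2^k$.

Form the system consisting of the scaled constraints of (4) and the inequality $\gamma(c^Tu-1)\le0$. Its solution set is bounded and has an interior point. Let $u(\alpha)$ solve (1) for this system. Stationarity says that the numbers

$$\lambda_j=\rho_jF(\alpha\rho_js_j)/(\nu\gamma),\qquad\text{where }\nu=p'(\alpha\gamma(c^Tu-1))\in(0,1),$$

are dual feasible for (4). By Lemma 2.1, $F(\alpha\rho_0u_0)<W<\frac12$. On the other rows,

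$$F(\alpha\rho s_j)<\gamma/\rho=W\varepsilon/(8Kv)<\tfrac12.$$

Since $F(0)=\frac12$, all slacks of (4) are positive. Since $W\le F(1)$, we also have $u_0(1)>2K$.

Whenever $u_0(\alpha)\ge\frac12$, we have $c^Tu>1$. Then $\nu>\frac12$, so $u(\alpha)$ is an $\alpha$-point. Moreover

$$F(\alpha/(4K))\ge F(\alpha\rho_0u_0)>W/8,$$

which forces $\alpha=O(K)$. Hence there is a first $\bar\alpha$ with $u_0(\bar\alpha)=\frac12$, and $\bar\alpha=O(K)$.

Because $K\mu/\alpha\le Kv$, Theorem 2.1 shows that $K$-following the path on $[1,\bar\alpha]$ takes at least $2^{k-2}$ segments. Here $L+\log\bar\alpha=O(\ell^2)$, while $K$ and $2^{k-2}$ are at least $\ell^{C/5}/8$. Since $C$ is arbitrary, $p$ is not polynomial.

($\Longleftarrow$) Put $r=\alpha(Ax(\alpha)-b)$. Comparison with $x=0$ gives $r_i\le\alpha\|b\|_1+m\mu$. By Stiemke's theorem of the alternative there is a $z>0$ with $A^Tz=0$, which we take of polynomial length. The equation $z^Tr=-\alpha z^Tb$ then bounds $r$ from below. Thus $|r_i|\le T$ on $[1,\bar\alpha]$, where $\log T$ is polynomially bounded in $L+\log\bar\alpha$. By (9) and Lemma 1.1, there is a polynomially bounded $\kappa\ge1$ with

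$$\mu/\kappa\le tF(t)\le\mu\qquad(\mu\le t\le T).$$

Put $K=4\kappa$. Let $\alpha'=(1+\theta)\alpha\le\bar\alpha$ with $0<\theta\le1/(4m)$. Let $r'$ be the vector corresponding to $\alpha'$, and put $\tilde r=r'/(1+\theta)$. The vector $\tilde r-r$ lies in the range of $A$, and $A^Tp'(r)=A^Tp'(r')=0$. Therefore

$$\sum_i(\tilde r_i-r_i)\big(p'(r_i')-p'(r_i)\big)=0.$$

A term is negative only if $r_i'$ lies between $r_i$ and $(1+\theta)r_i$. It is then at least $-\theta|r_i|F(|r_i|)\ge-\theta\mu$. Hence every term is at most $\mu/4$.

We claim that $x(\alpha')$ is $(K,K\mu/\alpha)$-close to $x(\alpha)$. Suppose that this fails in row $i$. Then $R=\max\{|r_i|,|\tilde r_i|\}>K\mu/2$. Changing the signs of $r_i$ and $r_i'$ together does not change the term. So we may assume that one of $r_i,\tilde r_i$ equals $R$ and the other is at most $R/K$. The term is then at least

$$\frac R2\Big(F(2R/K)-F(R)\Big)\ge\frac R2\Big(\frac{\mu K}{2\kappa R}-\frac\mu R\Big)=\frac\mu2,$$

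a contradiction. By convexity, the whole chord from $x(\alpha)$ to $x(\alpha')$ is close to $x(\alpha)$. An inscribed polygon with $O(1+m\log\bar\alpha)$ segments therefore $K$-follows the path. □

**Corollary 3.1** *Suppose that $p(-t)=O(t^{-\delta})$ for some $\delta>0$. For every large $k$ there is a strictly feasible system of $3k+2$ inequalities, with $O(k)$-bit entries, and an $\bar\alpha=O(2^k)$ with the following properties. The point $x(\alpha)$ is infeasible throughout $[1,\bar\alpha]$, and $2^k$-following the path on that interval takes at least $2^{k-2}$ segments.*

**Proof** By Lemma 1.1, $tF(t)=O(t^{-\delta})$. So the construction above applies with $\omega=2^{5k}$ and $\ell=O(k)$. □

These turns all occur before the finite value of $\alpha$ at which [5, Theorem 2.4] yields an exact solution.

## 4 The Linear Complementarity Problem

In this section $M\in R^{n\times n}$ is positive semidefinite, not necessarily symmetric. The problem is strictly feasible: $\hat y=M\hat x+q>0$ for some $\hat x>0$. Write

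$$y=Mx+q,\qquad X=\alpha x,\qquad Y=\alpha y,\qquad t=X-Y.$$

Equation (2) says that $X=p(t)$ and $Y=p(-t)$. Equivalently $Y=\psi(X)$, where $\psi$ is the decreasing involution of $(0,\infty)$ defined by $\psi(p(t))=p(-t)$. For the sigmoid this is the equation $e^{-X}+e^{-Y}=\mathbf 1$ of [5].

**Lemma 4.1** *Equation (2) has a unique solution $x(\alpha)$, which is continuously differentiable in $\alpha$.*

**Proof** We must solve $H(t)=\alpha q$, where $H(t)=p(-t)-Mp(t)$. Since $M$ is positive semidefinite and $0<p'<1$, the map $H$ is injective and has a nonsingular Jacobian. Its image is an open subset of the open convex cone $Q=\{y-Mx\mid x,y>0\}$, and $\alpha q\in Q$.

Suppose that $H(t^j)\to y^\circ-Mx^\circ$ with $x^\circ,y^\circ>0$. Put $y^j=Mx^\circ+H(t^j)$, so that $y^j\to y^\circ$. Then

$$\sum_i(p(t_i^j)-x_i^\circ)(p(-t_i^j)-y_i^j)\ge0.$$

Uniformly for large $j$, each term is bounded above and tends to $-\infty$ as $|t_i^j|\to\infty$. So $t^j$ is bounded and the image is closed in $Q$. Thus $H$ is a diffeomorphism onto $Q$. □

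We first analyze Newton's method. Define the following functions of $t$:

$$\pi=p',\qquad\bar\pi=1-p',\qquad g=\pi\bar\pi,\qquad D=\sqrt{\bar\pi/\pi},\qquad h=p-tp'.$$

Note that $h=\bar\pi\,p(t)+\pi\,p(-t)\ge g|t|$. For $t,\xi\in R^n$ put

$$\|\xi\|_t^2=\|D\xi\|^2+\|D^{-1}M\xi\|^2.$$

**Lemma 4.2** $\ \|\sqrt g\,(\xi-M\xi)\|\le\|\xi\|_t\le\|(\bar\pi\xi+\pi M\xi)/\sqrt g\|$.

**Proof** The vector on the left is $\pi D\xi-\bar\pi D^{-1}M\xi$, and $\pi^2+\bar\pi^2\le1$. The vector on the right is $D\xi+D^{-1}M\xi$, and $\xi^TM\xi\ge0$. □

Let $t(\alpha)$ be the value of $t$ on the path. Let $T\ge\mu$ bound all $|t_i(\alpha)|$ on $[1,\bar\alpha]$. Set

$$S=\max_{|t|\le2T}\frac{d}{g^{3/2}},\qquad E=\max_{|t|\le2T}\frac{h^2}{g},\qquad\Lambda=S\sqrt{nE},$$

and measure the distance to the path by

$$e(x,\alpha)=S\,\|\alpha(x-x(\alpha))\|_{t(\alpha)}.$$

**Theorem 4.1** ***Newton's method*** *Let $1=\alpha_0<\dots<\alpha_N=\bar\alpha$ with $\log(\alpha_j/\alpha_{j-1})\le1/(32\Lambda)$, and let $e(x^0,1)\le\frac1{16}$. Obtain $x^j$ from $x^{j-1}$ by one full Newton step for (2) with $\alpha=\alpha_j$. Then the polygon $x^0,\dots,x^N$ $2$-follows the path, and $\|\min\{x^N,Mx^N+q\}\|_\infty\le2\mu/\bar\alpha$. One can take $N=\lceil32\Lambda\log\bar\alpha\rceil$.*

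**Proof** Evaluation at $t=0$ gives $S\ge8d(0)\ge1/\mu$ and $E\ge4\mu^2$. Hence $\Lambda\ge2$. On $[-2T,2T]$,

$$|(g^{-1/2})'|\le\frac S2,\qquad|(\log D)'|=\frac d{2g}\le\frac S2\sqrt g,\qquad\frac1{S\sqrt g}\le2\mu+\frac{|t|}2. \tag{10}$$

The last bound follows by integrating the first from $0$.

*Increasing $\alpha$.* Let a dot denote differentiation with respect to $\log\alpha$ along the path, and put $\xi=\alpha\dot x=\dot X-X$. Then $M\xi=\dot Y-Y$ and $\bar\pi\dot X+\pi\dot Y=0$. Thus $\bar\pi\xi+\pi M\xi=-h$, and Lemma 4.2 gives $S\|\xi\|_t\le\Lambda$.

Also $\dot t=t+\xi-M\xi$ and $\sqrt g\,|t|\le h/\sqrt g$. So $S\sqrt g\,|\dot t|\le2\Lambda$ in each component. By (10), the weights $\alpha D^{\pm1}$ in the definition of $e$ have logarithmic derivatives at most $1+\Lambda\le2\Lambda$ in absolute value. For fixed $x$ it follows that $\dot e\le2\Lambda e+\Lambda$ almost everywhere, and this is at most $2\Lambda$ while $e\le\frac12$. Hence

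$$e(x,\alpha_{j-1})\le\tfrac1{16}\quad\Longrightarrow\quad e(x,\alpha_j)\le\tfrac18.$$

*The Newton step.* Fix $\alpha$ and let $e=e(x,\alpha)\le\frac18$. Mark values at $x(\alpha)$ by a star and put $\Delta=t^*-t$. Lemma 4.2 gives $S\|\sqrt{g^*}\Delta\|\le e$. By (10), $|\Delta_i|\le T$, so (10) is valid between $t_i$ and $t_i^*$. On that interval

$$\tfrac{15}{16}\le\sqrt{g_i^*/g}\le\tfrac{17}{16},\qquad|\log(D/D_i^*)|\le\tfrac1{15}.$$

The Newton iterate $x^+$ satisfies $\bar\pi X^++\pi Y^+=h$, with coefficients evaluated at $t$. This system is nonsingular by Lemma 4.2. For $\xi=X^*-X^+$ we obtain

$$\bar\pi\xi+\pi M\xi=p(t^*)-p(t)-p'(t)\Delta.$$

Component $i$ of the right side lies between $0$ and $\frac12S(\frac{16}{15})^3(g_i^*)^{3/2}\Delta_i^2$. Lemma 4.2 now gives

$$e(x^+,\alpha)\le\exp(\tfrac1{15})\cdot\tfrac{17}{16}\cdot\tfrac12\big(\tfrac{16}{15}\big)^3e^2\le e^2\le\tfrac1{64}.$$

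By induction and the convexity of $e(\cdot,\alpha_j)$, we have $e(\cdot,\alpha_j)\le\frac18$ on the whole segment from $x^{j-1}$ to $x^j$.

*Closeness.* Lemma 1.1 gives $\pi|t|\le p(t)+\mu$. So $e\le\frac18$ and (10) imply

$$|X_i-X_i^*|\le\frac{e\,\pi_i^*}{S\sqrt{g_i^*}}\le\frac{X_i^*+5\mu}{16},$$

and likewise for $Y$. This proves that the polygon $2$-follows the path. The residual bound follows because $0<\min\{X_i^*,Y_i^*\}\le\mu$. □

We next transfer the lower bound of Section 2, using the homotopy $\psi_\alpha(s)=\psi(\alpha s)/\alpha$.

**Lemma 4.3** *Under the hypotheses (6), suppose also that $v\ge\mu$ and $\psi(V)<2W$. Then the scaled program gives a strictly feasible LCP with a skew-symmetric matrix of order $3k+1$, for which $K$-following the path on $[1,8K]$ takes at least $2^{k-2}$ segments.*

**Proof** Take $\rho_0u_0,\rho u_1,\dots,\rho u_k$ as variables. The scaled program becomes $\min\{\bar c^T\bar u\mid\bar G\bar u\ge\bar a,\ \bar u\ge0\}$. Put

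$$M=\begin{pmatrix}0&-\bar G^T\\ \bar G&0\end{pmatrix},\qquad q=\begin{pmatrix}\bar c\\-\bar a\end{pmatrix}.$$

Strict feasibility follows from (5). Each pair $(x_i,y_i)$ consists of a slack of the program and its multiplier, in one order or the other. Since $\psi$ is an involution, the primal part of $x(\alpha)$ is a path point. Also $K\mu/\alpha\le Kv$.

At $\alpha=8K$, equation (7) and Lemma 2.1 give

$$\psi(\alpha\rho_0u_0)=\alpha W\lambda_0/4>2W>\psi(V).$$

So $u_0<V/(\alpha\rho_0)=\frac14$. Apply Theorem 2.1 to the primal part of the curve. □

Lemma 2.3 supplies the two extra hypotheses when $s_*\ge\mu$ and $s=2^\ell$ is large. For $t\ge\mu$ we have $t\le p(t)\le2t$, and therefore

$$\psi(2t)\le p(-t)\le\psi(t). \tag{11}$$

**Theorem 4.2** ***Classification for LCPs*** *For strictly feasible monotone LCPs, the following are equivalent:*

1. *The function $p$ is polynomial.*
2. *The function $p$ is polynomial for those problems that come from linear programs.*
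3. *The tail condition (3) holds.*
4. *There is a polynomial $P$ such that, for all rational data and all $\bar\alpha>1$, Newton's method started at $x(1)$ $2$-follows the path when it takes one full step after each increase of $\log\alpha$ by at most $1/P(L+\log\bar\alpha)$.*

**Proof** ($\mathbf 4\Longrightarrow\mathbf 1\Longrightarrow\mathbf 2$) These follow from Definition 1.1.

($\mathbf 2\Longrightarrow\mathbf 3$) Suppose that (3) fails. By (11) and monotonicity, for every $C$ there are arbitrarily large $s=2^\ell$ with $s\psi(s)\notin[\ell^{-C},\ell^C]$. Apply Lemmas 2.3 and 4.3, with $k$ given by (8) and $K=2^k$. Then $L+\log\bar\alpha=O(\ell^2)$, while $K$ and the required number of segments are at least $\ell^{C/5}/8$. This contradicts 2.

($\mathbf 3\Longrightarrow\mathbf 4$) Let $t$ be large and write $l=\log t$. Lemma 1.1 gives

$$F(t)=O(l^Ct^{-2}),\qquad d(t)=O(l^Ct^{-3}),\qquad h(t)=p(-t)+tF(t)=O(l^Ct^{-1}).$$

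For $t'=t\,l^{2C+1}$, condition (3) gives $p(-t')\le p(-t)/2$. By item 4 of Lemma 1.1,

$$g(t)\ge F(t)/2\ge l^{-3C-1}t^{-2}/4.$$

The functions $d,g,h$ are even, positive and continuous. Hence $S$ and $E$ are bounded by a polynomial in $\log(2+T)$.

To bound $T$, use $(X-\alpha\hat x)^T(Y-\alpha\hat y)\ge0$, which reads

$$\alpha(\hat y^TX+\hat x^TY)\le\sum_ip(t_i)p(-t_i)+\alpha^2\hat x^T\hat y. \tag{12}$$

Choose $\hat x$ of polynomial encoding length. We have $|t_i|\le\max\{X_i,Y_i\}$, and (3) gives $p(t)p(-t)=O(1+\sqrt{|t|})$. So (12) bounds $\log T$ by a polynomial in $L+\log\bar\alpha$. Thus $\Lambda$ is polynomially bounded and Theorem 4.1 applies. □

Under (3), the products $x_iy_i=p(t_i)p(-t_i)/\alpha^2$ are within a polynomial factor of one another. The paths of a polynomial smoothing function therefore lie in a polynomially wide neighborhood of the central path.

If the bound must not depend on the length of the data, there is no middle ground.

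**Theorem 4.3** ***Square root or exponential***

*(i) If $t\,p(-t)\asymp1$ for large $t$, then on every strictly feasible monotone LCP, Newton's method started at $x(1)$ $2$-follows the path on $[1,\bar\alpha]$ in $O(1+\sqrt n\log\bar\alpha)$ steps.*

*(ii) Otherwise, for every $k\ge2$ and every power of two $K\ge1$, there is such a problem of order $3k+1$ for which $K$-following the path on $[1,8K]$ takes at least $2^{k-2}$ segments.*

*(iii) Suppose that, for some $\delta>0$, either $t\,p(-t)\le t^{-\delta}$ for all large $t$ or $t\,p(-t)\ge t^\delta$ for all large $t$. Then for $K\le2^k$ the problem in (ii) can be chosen with $O(k)$-bit entries.*

**Proof** For (i), repeat the estimates in the last proof with $t'$ a large constant multiple of $t$. They show that $S$ and $E$ are bounded independently of $T$.

For (ii), by (11) the hypothesis of Lemma 2.3 holds for every fixed $\omega$, with arbitrarily large $s=2^\ell$. Choose $\omega$ so that (6) holds and apply Lemma 4.3.

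For (iii), $\omega=2^{O(k)}$ suffices, and it is attained with $\ell=O(k)$. □

**Remark 4.1** *The factor $S\sqrt E$ in Theorem 4.1 is nearly optimal in the borderline cases.* Let $d(t)\asymp t^{-3}(\log t)^\beta$ for large $t$, with $\beta\ne0$. Integration gives $S\sqrt E\asymp(\log T)^{|\beta|/2}$ for large $T$. In Lemmas 2.3 and 4.3, take $K=2$, $\omega\asymp\ell^{|\beta|}$ and the largest $k$ with $2^{12}k4^k\le c_*\omega$. Then $n=O(\log\ell)$, and (5) and (12) give $\log T=O(\ell)$. On $[1,16]$, every $2$-following curve needs $\Omega(\ell^{|\beta|/2}/\sqrt n)$ segments, while Newton's method uses $O(\ell^{|\beta|/2}\sqrt n)$.

## 5 Examples and Scope

Table 1 applies Theorems 3.1, 4.2 and 4.3 and Corollary 3.1. "Exponential" means $2^{\Omega(n)}$ segments on some problems with $O(n)$-bit entries, even with $K=2^{\Omega(n)}$.

| *Density or its tail* | *Monotone LCP (2)* | *Inequalities (1)* |
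|---|---|---|
| logistic (the function of [5]), Gaussian | exponential | exponential |
| $t^{-r}$, $r>2$, $r\ne3$ | exponential | exponential |
| $t^{-3}$ (includes CHKS) | $O(1+\sqrt n\log\bar\alpha)$ | exponential |
| $t^{-3}(\log t)^\beta$, $\beta\ne0$ | polynomial | exponential |
| $t^{-2}(\log t)^{-2}$ | exponential | polynomial |

**Table 1** Worst-case number of segments needed to follow the path

No function is polynomial in both columns. Condition (3) gives $tF(t)=O((\log t)^C/t)$, which contradicts (9).

The upper bounds count segments or exact Newton steps, and they assume a start on or near the path. The lower bounds apply to every method whose trajectory stays in the neighborhood of Definition 1.1, whatever its directions and step lengths. They do not apply to methods that leave this neighborhood. In particular, a small unweighted residual in (2) need not imply closeness, so we make no claim about line search methods controlled only by that residual.
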